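# Sharp approximation of smoothing splines via refined rotated lattice basis selection

Claude

*Autonomous unpublished manuscript*

**Summary**

Basis selection replaces the $N$ basis functions of a smoothing spline by $n\ll N$ functions. The existing theory for rotated lattice selection compares the convergence rates of the reduced and full estimators, under conditions on the eigenfunctions and the cell counts. We study the distance between the two estimators. Let the penalty eigenvalues grow at least like $\gamma^r$, let the true function have smoothness index $d\in[1,2]$, and let $\kappa=n\lambda^{1/r}\ge1$, where $\lambda\to0$ is the smoothing parameter. We refine the lattice selection by random pivoting, which keeps the cost at $O(Nn^2)$. For a bounded kernel and $N\lambda/\log N\to\infty$, the squared distance divided by the convergence rate is $O_P(\kappa^{1-r})$ in the penalized norm and $O_P(\kappa^{1-2r})$ at the design points. These bounds have no logarithmic factor, hold uniformly over larger smoothing parameters, and need no bound on the eigenfunctions or the covariate density. No subspace of the same dimension chosen without the responses has a better order, provided that the eigenvalues grow exactly like $\gamma^r$, the errors are Gaussian, $\lambda$ is rate optimal and $n^r\log N=o(N)$. For Sobolev and tensor product splines with their usual $r$, the first bound also holds for a lattice rule that never evaluates the kernel but uses knots outside the sample.

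**KEYWORDS:** Asymptotic equivalence, Basis selection, Nyström approximation, Random pivoting, Rotated lattice, Smoothing spline

## 1 | INTRODUCTION

Suppose that we observe

$$y_i=\eta_0(\boldsymbol x_i)+\epsilon_i,\qquad i=1,\dots,N.\tag{1}$$

The covariates are drawn independently from a distribution $\mu$ on $[0,1]^p$. The errors are independent of the covariates and i.i.d., with mean zero and variance $\sigma^2$. The smoothing spline $\hat\eta_\lambda$ minimizes

$$N^{-1}\sum_{i=1}^N\{y_i-\eta(\boldsymbol x_i)\}^2+\lambda J(\eta)\tag{2}$$

over a reproducing kernel Hilbert space $\mathcal H$, where $J$ penalizes roughness. Under standard conditions (Gu 2013), its squared error is at most of the order

$$R_\lambda=N^{-1}\lambda^{-1/r}+\lambda^d.$$

Here $r>1$ describes the penalty and $d\in[1,2]$ the smoothness of $\eta_0$. A direct solution takes $O(N^3)$ operations. Keeping only $n$ basis functions gives an estimator $\tilde\eta_\lambda$ that takes $O(Nn^2)$.

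The spline literature asks how large $n$ must be to retain the rate. Gu and Kim (2002) sampled the basis functions uniformly, and Ma, Huang, and Zhang (2015) sampled them according to the responses. Both used roughly $N^{2/(dr+1)}$ functions. Meng, Zhang, Zhang, Zhong, and Ma (2020) used space-filling designs to reach roughly $N^{1/(dr+1)}$ for uniform covariates in low dimension. For nonuniform covariates, Meng, Yu, Chen, Zhong, and Ma (2021) stratified along a Hilbert curve. Diao, Ai, Tian, and Yu (2023), whose work is our starting point, proposed rotated lattice-based basis selection (RBS). Their main theorem gives the rate $R_\lambda$ when $n^{1+2/p}\lambda^{2/r}\to\infty$, that is, with roughly $N^{2p/\{(p+2)(dr+1)\}}$ functions. It assumes balanced cell counts, and bounded variance and Lipschitz continuity of all products of eigenfunctions.

The same estimator is studied as the Nyström method. Uniform sampling of order $\lambda^{-1/r}\log(1/\lambda)$ functions suffices under a bound on the leverage scores (Bach 2013; Rudi, Camoriano, & Rosasco 2015), and sampling by those scores removes the bound (Musco & Musco 2017). Randomly pivoted Cholesky (Chen, Epperly, Tropp, & Webber 2025; Epperly & Moreno 2023) has spectral and worst-case $L^2$ guarantees with a similar logarithm (Epperly 2026; Fang, Mou, Shi, Xu, & Zhang 2027). Bounds without the logarithm are known for its trace error (Divan & Gilles 2026) and for the Hilbert norm error of volume sampling (Belhadji, Bardenet, & Chainais 2020). Points without logarithmic loss for $L^2$ recovery are known to exist by sparsification (Dolbeault, Krieg, & Ullrich 2023). Wild, Kanagawa, and Sejdinovic (2021) gave upper bounds on the discrepancy between the Nyström and exact fits.

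Equal convergence rates do not mean that $\tilde\eta_\lambda$ can stand in for $\hat\eta_\lambda$. For that, their distance must be small compared with the statistical error. We make three contributions to this question, stated in terms of $\kappa=n\lambda^{1/r}\ge1$.

First, we follow RBS by random pivoting and prove that the squared distance is $O_P(\kappa^{1-r}R_\lambda)$ in the penalized norm and $O_P(\kappa^{1-2r}R_\lambda)$ at the design points. The Lipschitz and cell count conditions are dropped. The variance condition is also dropped when the kernel is bounded and $N\lambda/\log N\to\infty$. Second, we prove matching lower bounds for all subspaces chosen without the responses, assuming exact eigenvalue growth, Gaussian errors, a rate-optimal $\lambda$ and a moderate $n$. To our knowledge, no selection of cost $O(Nn^2)$ was known to attain these orders for general kernels and designs. Third, we examine selection that ignores the kernel. Under an interpolation inequality satisfied by the standard splines, a lattice rule attains the first bound without any assumption on the covariate density. Without that inequality, every rule that uses only the covariates can need order $N^{2/(dr+1)}$ functions when $r>2$ and $p\ge2$.

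Section 2 fixes the notation. Section 3 gives the algorithms and upper bounds, and Section 4 the lower bounds. Section 5 discusses limitations. The proofs are collected in the Supporting Information.

## 2 | SMOOTHING SPLINES AND THEIR BASIS SELECTION

Write $\mathcal H=\mathcal N_J\oplus\mathcal H_J$, where the null space $\mathcal N_J$ of $J$ has finite dimension $W$. The space $\mathcal H_J$ is separable, with inner product $J(\cdot,\cdot)$ and measurable reproducing kernel $G_J$. Put $k_{\boldsymbol x}=G_J(\boldsymbol x,\cdot)$, $k_i=k_{\boldsymbol x_i}$, and

$$\Lambda(f)=\int f^2\,d\mu,\qquad \Lambda_N(f)=N^{-1}\sum_{i=1}^Nf(\boldsymbol x_i)^2.$$

The same symbols with two arguments denote the bilinear forms.

Let $K$ be the $N\times N$ matrix with entries $G_J(\boldsymbol x_i,\boldsymbol x_j)/N$. Let $\Omega$ be the $N\times W$ matrix of a basis of $\mathcal N_J$ evaluated at the covariates. When $\Omega$ has full column rank, (2) has a unique minimizer. Its fitted values are $A_\lambda Y$, where $Y$ is the column vector of responses. With $Y_0=(\eta_0(\boldsymbol x_i))_{i\le N}$, the squared bias at the design points is

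$$b(\lambda)=N^{-1}\|(I-A_\lambda)Y_0\|^2.$$

A selection rule produces at most $n$ knots $\boldsymbol x_j^*$. The estimator $\tilde\eta_\lambda$ minimizes (2), with all $N$ observations, over

$$\mathcal H_S=\mathcal N_J\oplus\operatorname{span}\{k_{\boldsymbol x_j^*}\}.$$

## 3 | BASIS SELECTION USING REFINED ROTATED LATTICES

### 3.1 | Rotated lattices

Fix a lattice in $\mathbb R^p$, such as the thinnest covering lattice used by He (2017), and rotate and scale it. Its Voronoi cells are congruent, and cells of volume $v$ have diameter $O(v^{1/p})$.

RBS adjusts the scale until the number of cells containing covariates is within $0.1n$ of $n$. It draws one covariate uniformly from each such cell. It then deletes or adds knots at random to leave exactly $n$. The variation within a cell is thus represented by about one knot, however large that variation is. The two refinements below address this.

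### 3.2 | The basis selection algorithms

The first algorithm adds covariates whose basis functions are poorly represented. All its knots belong to the sample.

**Algorithm 1** (lattice selection with pivoting). Let $m=\lfloor n/4\rfloor\ge1$.

1. Scale the lattice so that at most $m$ cells contain covariates. Draw one covariate from each of them.
2. Draw $L$ uniformly from $\{2m,\dots,3m-1\}$ and repeat the following $L$ times. Let $w_i$ be the squared $J$-distance from $k_i$ to the span of the basis functions selected so far. Add $\boldsymbol x_i$ with probability $w_i/\sum_jw_j$. If all $w_i$ vanish, add nothing.
3. Minimize (2) over $\mathcal H_S$.

Step 2 is the randomly pivoted Cholesky algorithm of Chen et al. (2025), stopped at a random time. Each draw needs one kernel column and an $O(Nn)$ Cholesky update. The total cost therefore remains $O(Nn^2)$. Our guarantees for Algorithm 1 come from Step 2 and hold whichever covariates Step 1 supplies.

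The second algorithm selects knots without evaluating the kernel. In exchange, some of its knots are not sample points.

**Algorithm 2** (filled lattice selection).

1. Scale the lattice to cell volume $4/n$. From each cell that meets $[0,1]^p$ in positive volume, draw one point uniformly from the intersection.
2. Add $\lfloor n/2\rfloor$ covariates drawn uniformly with replacement. All draws in Steps 1 and 2 are independent.
3. Minimize (2) over $\mathcal H_S$.

For large $n$, the cells in Step 1 have total volume at most two, so there are at most $n$ knots altogether. Combining two sampling distributions in this way resembles the defensive mixtures of Hesterberg (1995).

### 3.3 | Theoretical analysis

Limits are taken as $N\to\infty$, with $\mathcal H$, $\mu$ and $\eta_0$ fixed and with $n$ and $\lambda$ deterministic. We use the following conditions.

**Condition 1.** We have $\mathcal H\subset L^2(\mu)$, and $\Lambda$ is positive definite on $\mathcal N_J$. There are $\Lambda$-orthonormal functions $\phi_\gamma\in\mathcal H$ and numbers $0\le\rho_1\le\rho_2\le\cdots$ such that, for all $f\in\mathcal H$,
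$$\Lambda(f)=\sum_\gamma\Lambda(f,\phi_\gamma)^2,\qquad J(\phi_\gamma,f)=\rho_\gamma\Lambda(\phi_\gamma,f).$$

**Condition 2.** There are $\beta>0$ and $r>1$ with $\rho_\gamma>\beta\gamma^r$ for all large $\gamma$.

**Condition 3.** At least one of the following holds.

- (a) The kernel $G_J$ and the functions in $\mathcal N_J$ are bounded, and $N\lambda/\log N\to\infty$.
- (b) $\sup_{\gamma,\gamma'}\operatorname{var}\{\phi_\gamma(\boldsymbol x)\phi_{\gamma'}(\boldsymbol x)\}<\infty$, and $N\lambda^{2/r}\to\infty$.

Conditions 1 and 2 are the usual eigenvalue assumptions. Condition 3 only serves to compare $\Lambda_N$ with $\Lambda$. For a bounded kernel and null space, (a) holds automatically at the optimal $\lambda\asymp N^{-r/(dr+1)}$. Alternative (b) follows from the hypotheses of Diao et al. (2023), which include the variance bound, $n^{1+2/p}=O(N)$ and $n^{1+2/p}\lambda^{2/r}\to\infty$.

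The smoothness assumption is also the usual one:

$$\eta_0=\sum_\gamma a_\gamma\phi_\gamma,\qquad B_0=\sum_\gamma\rho_\gamma^da_\gamma^2<\infty,\qquad d\in[1,2].\tag{3}$$

**Theorem 1.** Assume Conditions 1–3 and (3). Let $\lambda\to0$ and $\kappa=n\lambda^{1/r}\ge1$. Then Algorithm 1 satisfies

$$\sup_{u\ge\lambda}\frac{(\Lambda+uJ)(\tilde\eta_u-\hat\eta_u)}{R_u}=O_P(\kappa^{1-r}),\tag{4}$$

$$\sup_{u\ge\lambda}\frac{\Lambda_N(\tilde\eta_u-\hat\eta_u)}{R_u}=O_P(\kappa^{1-2r}),\tag{5}$$

$$(\Lambda+\lambda J)(\tilde\eta_\lambda-\eta_0)=O_P(R_\lambda).\tag{6}$$

If Condition 3 holds with $n^{-r}$ in place of $\lambda$, then (5) also holds with $\Lambda$ in place of $\Lambda_N$.

Statement (6) is the conclusion of Diao et al. (2023). At the optimal $\lambda$, it now holds with $n\asymp N^{1/(dr+1)}$ in every dimension.

Statements (4) and (5) are stronger. When $\kappa\to\infty$, the losses of the two estimators differ by $o_P(R_\lambda)$. For $p\ge2$, the budget of Diao et al. already implies $\kappa\to\infty$. Because of the supremum, the comparison also holds at any common data-driven smoothing parameter that is at least $\lambda$ with probability tending to one.

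Behind Theorem 1 is a finite-sample inequality that needs none of the conditions.

**Theorem 2.** Fix any covariates for which $\Omega$ has full column rank and $K\ne0$, and let $\eta_0$ be any function. Define $\tau_m>0$ by $\det(I+K/\tau_m)=2^m$. For every $\lambda>0$, Algorithm 1 satisfies

$$E\,\Lambda_N(\tilde\eta_\lambda-\hat\eta_\lambda)\le\Big(\frac{\tau_m}{\lambda}\Big)^2\Big\{\frac{\sigma^2m}{N}+b(\lambda)\Big\},$$

where the expectation is over the errors and the selection.

For rules that ignore the kernel, we need one more condition. It refers to a probability measure $\nu$ on $[0,1]^p$.

**Condition 4.** The kernel $G_J$ and the functions in $\mathcal N_J$ are bounded, and for some $C$,
$$\sup_{\boldsymbol x}f(\boldsymbol x)^2\le Ct^{-1/r}\Big\{\int f^2d\nu+tJ(f)\Big\},\qquad f\in\mathcal H,\quad 0<t\le1.$$

For Lebesgue measure, this condition does not involve the covariates. It follows by Young's inequality from the interpolation inequality $\|f\|_\infty\le C\|f\|_{L^2}^{1-1/r}\|f\|_{\mathcal H}^{1/r}$. For Sobolev splines of order $s>p/2$ on the cube, this is the Gagliardo–Nirenberg inequality with $r=2s/p$. For tensor product splines of order $s$ and their ANOVA submodels, it holds for every $1<r<2s$, because mixed smoothness $s/r>1/2$ implies boundedness.

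**Theorem 3.** Under the hypotheses of Theorem 1, statements (4) and (6) also hold in the following two cases.

- (a) The knots come from Algorithm 2, and Condition 4 holds for Lebesgue measure.
- (b) The knots come from the original RBS, Condition 4 holds for $\nu=\mu$, the largest cell count is $O_P(N/n)$, and $n\log N=o(N)$.

Moreover, Condition 4 for Lebesgue measure, with $r>1$, implies Conditions 1 and 2 for every $\mu$ such that $\Lambda$ is positive definite on $\mathcal N_J$.

Thus Algorithm 2 covers unbounded densities, densities with gaps, and singular distributions. Part (b) strengthens the conclusion for RBS itself, with Condition 4 in place of the Lipschitz assumption.

## 4 | OPTIMALITY AND COMPARISON

### 4.1 | Arbitrary subspaces

The next bound applies to every basis chosen without the responses, including a truncated eigenbasis.

**Theorem 4.** Assume Condition 1 with $\rho_\gamma\asymp\gamma^r$ as $\gamma\to\infty$, where $r>1$, and let the errors be Gaussian with $\sigma>0$. Let $\lambda\to0$ and $\kappa\ge1$, and suppose that Condition 3 holds with $n^{-r}$ in place of $\lambda$. Let $\mathcal U\subset\mathcal H$ be a subspace of dimension at most $n+W$ that is independent of the errors given the covariates. Then there is $c>0$ such that, with probability tending to one,

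$$\inf_{g\in\mathcal U}(\Lambda+\lambda J)(g-\hat\eta_\lambda)\ge c\,\kappa^{1-r}\frac{\lambda^{-1/r}}{N},\qquad \inf_{g\in\mathcal U}\Lambda_N(g-\hat\eta_\lambda)\ge c\,\kappa^{1-2r}\frac{\lambda^{-1/r}}{N}.$$

If $\lambda=O(N^{-r/(dr+1)})$, then $R_\lambda\asymp N^{-1}\lambda^{-1/r}$. In this range, under the hypotheses of Theorem 4, the orders in (4) and (5) are exact.

### 4.2 | Rules that use only the covariates

The next result explains why Theorem 1 needs a step that looks at the kernel.

**Proposition 1.** Let $p\ge2$, $r>2$ and $d\in[1,2]$, and let $\mu$ be uniform. Fix a rule that chooses $n=o(N^{2/(dr+1)})$ knots in $[0,1]^p$ from the covariates and independent randomization alone. There are a space $\mathcal H$ and a function $\eta_0$ with the following properties.

- The kernel is bounded and each $\phi_\gamma$ is Lipschitz.
- Conditions 1 and 2, assumption (3) and the variance bound in Condition 3(b) hold.
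- Along a subsequence, $N^{dr/(dr+1)}\inf_{g\in\mathcal H_S}\Lambda(g-\eta_0)\to\infty$ in probability.

Under these assumptions, stratification cannot lower the exponent of Gu and Kim (2002), whereas Algorithm 1 halves it. In particular, the Lipschitz condition of Diao et al. (2023) is insufficient if its constant may depend on the pair of eigenfunctions. A common constant, on the other hand, is very restrictive.

**Proposition 2.** If all products $\phi_\gamma\phi_{\gamma'}$ of a $\Lambda$-orthonormal system have a common Lipschitz constant, then the system is finite.

## 5 | CONCLUSION AND DISCUSSION

Under the conditions of Theorems 1 and 4 and at the optimal smoothing level, lattice selection with pivoting reproduces the full spline as accurately, in order, as any subspace of the same dimension chosen without the responses. Its cost has the same order as that of RBS. For the standard splines, filling the lattice cells gives the penalized norm bound without kernel evaluations during selection.

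We have not proved (5) for Algorithm 2 or for the original RBS. The lower bounds do not cover selection that uses the responses. Our results hold for every rotation and so do not measure the benefit of a particular one. We report no numerical experiments.

## SUPPORTING INFORMATION

Constants $C$ and $c$ may change between occurrences, and $E_X$ denotes expectation given the covariates. On $\mathcal H_J$ we write $\langle\cdot,\cdot\rangle=J(\cdot,\cdot)$ and $T=N^{-1}\sum_ik_i\otimes k_i$. Then $\langle f,Tf\rangle=\Lambda_N(f)$, and $T$ and $K$ have the same nonzero eigenvalues. Put

$$\mathcal V=\operatorname{span}\{k_1,\dots,k_N\},\qquad D(t)=\operatorname{tr}K(K+t)^{-1},\qquad F(t)=\log\det(I+K/t).$$

Note that $D(t)\le F(t)$. Throughout, $\tau=n^{-r}$, so that $\tau/\lambda=\kappa^{-r}$.

### S1 | Preliminary lemmas

Let $v_1,\dots,v_q$ be independent. A random vector in a separable Hilbert space has *degree at most $k$* if it is a sum of square-integrable terms, each depending on at most $k$ of the $v_j$. Write $\|\xi\|_2=(E\|\xi\|^2)^{1/2}$.

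The first proof uses the familiar splitting of a multiplication operator into creation, annihilation and preservation parts. See Bandeira, Kunisky, Nizić-Nikolac, Pesenti, and Wang (2026) for related methods in matrix concentration.

**Lemma 1.** Let $Z_j=Z_j(v_j)$ be self-adjoint operators with $0\preceq Z_j\preceq\varepsilon I$ and $\sum_jEZ_j\preceq I$. Put $X=\sum_j(Z_j-EZ_j)$. If $\xi$ has degree at most $k-1$, then $X\xi$ has degree at most $k$ and
$$\|X\xi\|_2\le\{2(k\varepsilon)^{1/2}+k\varepsilon\}\|\xi\|_2.$$

*Proof.* The claim about the degree is immediate. Let $X_j=Z_j-EZ_j$, so that $\|X_j\|\le\varepsilon$ and $\sum_jEX_j^2\preceq\varepsilon I$. Let $E_j$ integrate out $v_j$, and put $\Delta_j=I-E_j$. For any $\zeta$, independence and Jensen's inequality give

$$\sum_j\|X_jE_j\zeta\|_2^2=\sum_jE\langle E_j\zeta,(EX_j^2)E_j\zeta\rangle\le\sum_jE\langle\zeta,(EX_j^2)\zeta\rangle\le\varepsilon\|\zeta\|_2^2.$$

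If $\zeta$ has degree at most $k$, its Hoeffding decomposition gives $\sum_j\|\Delta_j\zeta\|_2^2\le k\|\zeta\|_2^2$. Take $\zeta=X\xi$. Since $E\langle E_j\zeta,X_jE_j\xi\rangle=0$,

$$\|\zeta\|_2^2=\sum_jE\big\{\langle\Delta_j\zeta,X_jE_j\xi\rangle+\langle X_jE_j\zeta,\Delta_j\xi\rangle+\langle\Delta_j\zeta,X_j\Delta_j\xi\rangle\big\}.$$

By Cauchy–Schwarz, this is at most $\{2(k\varepsilon)^{1/2}+k\varepsilon\}\|\zeta\|_2\|\xi\|_2$. ∎

**Lemma 2.** Under Conditions 1 and 2, $EF(t)\le Ct^{-1/r}$ for all $t>0$.

*Proof.* The form $\Lambda$ is bounded on $\mathcal H_J$ by the closed graph theorem. Bessel's inequality gives $\sum_\gamma\rho_\gamma\Lambda(f,\phi_\gamma)^2\le J(f)$. Hence $\rho_j\Lambda(f)\le J(f)$ whenever $f$ is $\Lambda$-orthogonal to $\phi_1,\dots,\phi_{j-1}$. By the min–max principle, $\Lambda$ is compact on $\mathcal H_J$ and its $j$th eigenvalue is at most $Cj^{-r}$.

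Let $\{e\}$ be an orthonormal basis of $\mathcal H_J$ that diagonalizes $\Lambda$. Apply Jensen's inequality first to the spectral measure of $T$ at each $e$, and then to the covariates:

$$EF(t)\le E\sum_e\log\{1+\Lambda_N(e)/t\}\le\sum_e\log\{1+\Lambda(e)/t\}\le\int_0^\infty\log(1+Cx^{-r}/t)\,dx.$$

The integral is a finite multiple of $t^{-1/r}$. ∎

Define
$$\delta_N(t)=\sup_{0\ne f\in\mathcal H}\frac{|\Lambda_N(f)-\Lambda(f)|}{(\Lambda+tJ)(f)}.$$

**Lemma 3.** Assume Conditions 1 and 2, and let $t=t_N\in(0,1]$. Then $\delta_N(t)\to0$ in probability in either of the following cases.

- (i) $\sup_{\boldsymbol x}f(\boldsymbol x)^2\le H_N(\Lambda+tJ)(f)$ for all $f\in\mathcal H$, where $H_N\log N=o(N)$.
- (ii) Condition 3 holds with $t$ in place of $\lambda$.

*Proof.* Write $f=\omega+g$ with $\omega\in\mathcal N_J$ and $g\in\mathcal H_J$. Then $\Lambda(\omega)\le2\Lambda(f)+CJ(f)$. It follows that $\Lambda+tJ$ is an equivalent inner product on $\mathcal H$. Let $g_{\boldsymbol x}$ represent evaluation at $\boldsymbol x$ in this inner product. Put $Z_i=g_{\boldsymbol x_i}\otimes g_{\boldsymbol x_i}/N$ and $X=\sum_i(Z_i-EZ_i)$. Then $\|X\|=\delta_N(t)$.

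In case (i), Lemma 1 applies with $\varepsilon=H_N/N$. Also, the Hilbert–Schmidt norm satisfies $E\|X\|_{\rm HS}^2\le H_N^2/N\le N$ for large $N$. Let $k=\lceil\log N\rceil$ and $\theta=2\{(k+1)\varepsilon\}^{1/2}+(k+1)\varepsilon$, so that $\theta\to0$. Apply Lemma 1 $k$ times, starting from $Xe$, and sum over an orthonormal basis $\{e\}$. This gives

$$E\|X\|^{2k+2}\le E\|X^{k+1}\|_{\rm HS}^2\le\theta^{2k}N\le(3\theta^2)^k.$$

Markov's inequality proves the claim.

Under Condition 3(a), the decomposition of $f$ gives $\sup f^2\le C(\Lambda+J)(f)$. Thus (i) holds with $H_N=C/t$.

Under Condition 3(b), use the orthonormal system $\phi_\gamma/(1+t\rho_\gamma)^{1/2}$. Functions orthogonal to it vanish $\mu$-almost everywhere. Therefore

$$E\|X\|_{\rm HS}^2\le CN^{-1}\Big\{\sum_\gamma(1+t\rho_\gamma)^{-1}\Big\}^2\le CN^{-1}t^{-2/r}\to0.\qquad∎$$

### S2 | Approximation by random pivoting

**Lemma 4.** Fix covariates with $K\ne0$. Let $Q$ be the orthogonal projection in $\mathcal V$ onto the complement of the basis functions selected by Algorithm 1. For every $f\in\mathcal V$,

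$$E\,J(Qf)\le\tau_m\langle f,(T+\tau_m)^{-1}f\rangle,\qquad E\,\Lambda_N(Qf)\le\tau_m^2\langle f,(T+\tau_m)^{-1}f\rangle.$$

The identity (S1) below and its combination with Jensen's inequality come from Chen et al. (2025) and Epperly and Moreno (2023). The first bound parallels an identity for determinantal sampling (Dereziński, Khanna, & Mahoney 2020). The second bound, which gains another factor $\tau_m$, is the source of the exponent in (5).

*Proof.* Continue Step 2 for $3m$ draws, independently of $L$. Let $Q_\ell$ be the projection after $\ell$ draws, so that $Q=Q_L$. We have $w_i=\|Q_\ell k_i\|^2$ and $\sum_iw_i=N\operatorname{tr}(Q_\ell T)$. Drawing $i$ subtracts $(Q_\ell k_i\otimes Q_\ell k_i)/w_i$ from $Q_\ell$. With the convention $0/0=0$,

$$E\{J(Q_{\ell+1}f)\mid Q_0,\dots,Q_\ell\}=J(Q_\ell f)-\frac{\Lambda_N(Q_\ell f)}{\operatorname{tr}(Q_\ell T)}.\tag{S1}$$

*The first $m$ draws.* Suppose that $M=EQ_\ell$ satisfies $M\preceq B^{-1}$, where $B=I+sT$ and $s\ge0$. This holds at $\ell=0$ with $s=0$. Put $a=1/\operatorname{tr}(TB^{-1})$. By convexity and Cauchy–Schwarz,

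$$\Lambda_N(Mf)\le\big\{E\Lambda_N(Q_\ell f)^{1/2}\big\}^2\le\operatorname{tr}(MT)\,E\frac{\Lambda_N(Q_\ell f)}{\operatorname{tr}(Q_\ell T)}.$$

Since $\operatorname{tr}(MT)\le1/a$, identity (S1) gives the first inequality in

$$EQ_{\ell+1}\preceq M-aMTM\preceq2M-M(B+aT)M\preceq(B+aT)^{-1}.$$

The second uses $MBM\preceq M$. The third follows by expanding $(M-U^{-1})U(M-U^{-1})\succeq0$ with $U=B+aT$. Moreover,

$$\det(B+aT)/\det B\ge1+a\operatorname{tr}(TB^{-1})=2.$$

After $m$ draws, the parameter $s$ therefore satisfies $\det(I+sT)\ge2^m$, so $s\ge1/\tau_m$. From any starting projection,

$$EQ_m\preceq\tau_m(T+\tau_m)^{-1}.\tag{S2}$$

The first assertion follows because $Q_L\preceq Q_m$.

*The next $m$ draws.* Apply (S2) conditionally, starting from $Q_m$. Since $D(\tau_m)\le F(\tau_m)\le m$,

$$E\{\operatorname{tr}(Q_{2m}T)\mid Q_m\}\le\tau_mD(\tau_m)\le m\tau_m.$$

*The last $m$ draws.* For $\ell\ge2m$, we have $\operatorname{tr}(Q_\ell T)\le\operatorname{tr}(Q_{2m}T)$. Multiply (S1) by the latter trace, take expectations and telescope:

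$$\sum_{\ell=2m}^{3m-1}E\Lambda_N(Q_\ell f)\le E\{\operatorname{tr}(Q_{2m}T)J(Q_{2m}f)\}\le E\{\operatorname{tr}(Q_{2m}T)J(Q_mf)\}\le m\tau_mEJ(Q_mf).$$

Divide by $m$ and use (S2). ∎

### S3 | Proofs of Theorems 1 and 2

For $\boldsymbol c\in\mathbb R^N$, let $f_{\boldsymbol c}=N^{-1}\sum_ic_ik_i$. The singular value decomposition of the evaluation map gives

$$\langle f_{\boldsymbol c},(T+t)^{-1}f_{\boldsymbol c}\rangle=N^{-1}\boldsymbol c^TK(K+t)^{-1}\boldsymbol c.$$

Suppose that $\Omega$ has full column rank, and let $\Pi$ project onto the orthogonal complement of its columns. The normal equations at smoothing parameter $u$ are $(K+u)\boldsymbol c+\Omega\boldsymbol\alpha=Y$ and $\Omega^T\boldsymbol c=0$. Hence

$$\hat\eta_u-f_{\boldsymbol c_u}\in\mathcal N_J,\qquad \boldsymbol c_u=(\Pi K\Pi+u)^{-1}\Pi Y=u^{-1}(I-A_u)Y.$$

Given the covariates, the mean of $\boldsymbol c_u$ has squared norm $Nb(u)/u^2$, and its covariance is at most $\sigma^2u^{-2}I$. Thus

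$$E_X\langle f_{\boldsymbol c_u},(T+t)^{-1}f_{\boldsymbol c_u}\rangle\le u^{-2}\{\sigma^2D(t)/N+b(u)\}.\tag{S3}$$

The derivative satisfies $u\boldsymbol c_u'=-u(\Pi K\Pi+u)^{-1}\boldsymbol c_u$, which is a contraction applied to $\boldsymbol c_u$. So (S3) also holds with $u\boldsymbol c_u'$ in place of $\boldsymbol c_u$.

Completing the square in (2) shows that $\tilde\eta_u$ is the $(\Lambda_N+uJ)$-orthogonal projection of $\hat\eta_u$ onto $\mathcal H_S$. For $g\in\mathcal H_S$ and $h=\hat\eta_u-g$, it follows that

$$(\Lambda_N+uJ)(\hat\eta_u-\tilde\eta_u)\le(\Lambda_N+uJ)(h).\tag{S4}$$

If $h$ is also $J$-orthogonal to $\mathcal H_S$, then

$$\Lambda_N(\hat\eta_u-\tilde\eta_u)\le\Lambda_N(h).\tag{S5}$$

To see this, put $w=\tilde\eta_u-g$. The two orthogonality relations give $\Lambda_N(h-w,w)=uJ(w)\ge0$, and so $\Lambda_N(h)\ge\Lambda_N(h-w)$.

**Proof of Theorem 2.** Take $h=Qf_{\boldsymbol c_\lambda}$ in (S5). The selection is independent of the errors, so Lemma 4 applies to $f_{\boldsymbol c_\lambda}$. Now use (S3) with $t=\tau_m$, together with $D(\tau_m)\le m$. ∎

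The next lemma serves for both Theorem 1 and Theorem 3.

**Lemma 5.** Assume the hypotheses of Theorem 1, with any selection rule. Let $\Psi:\mathcal V\to\mathcal H_J$ be a random linear map that is independent of the errors given the covariates. Let $M_N=O_P(1)$ be a function of the covariates. Suppose that, with probability tending to one, the range of $\Psi$ lies in $\mathcal H_S$ and

$$E_X(\Lambda_N+\tau J)(f-\Psi f)\le M_N\tau^2\langle f,(T+\tau)^{-1}f\rangle\quad\text{for all }f\in\mathcal V.\tag{S6}$$

Then (4) and (6) hold. If $\Psi$ is the $J$-orthogonal projection onto the span of the selected basis functions, then (5) holds too.

*Proof.* By Lemma 3, we may work with covariates for which (S6) holds and $\delta_N(\lambda)\le1/2$. Then $\Omega$ has full column rank, and

$$\Lambda+uJ\le2(\Lambda_N+uJ),\qquad u\ge\lambda.\tag{S7}$$

*The full estimator.* Let $e$ be $\eta_0$ minus the full spline fitted to $Y_0$ with parameter $u\ge\lambda$. The normal equations give $(\Lambda_N+uJ)(e)=uJ(\eta_0,e)$. Use Cauchy–Schwarz, Bessel's inequality, and $x^2/(1+x)\le x^d$ for $x\ge0$:

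$$uJ(\eta_0,e)=\sum_\gamma u\rho_\gamma a_\gamma\Lambda(e,\phi_\gamma)\le(B_0u^d)^{1/2}\{(\Lambda+uJ)(e)\}^{1/2}.$$

Together with (S7), this yields

$$b(u)\le(\Lambda_N+uJ)(e)\le2B_0u^d.\tag{S8}$$

For the spline fitted to the errors alone, the conditional expectation of $\Lambda_N+\lambda J$ is $\sigma^2\operatorname{tr}(A_\lambda)/N\le\sigma^2\{W+D(\lambda)\}/N$. Lemma 2, (S7) and (S8) now give $(\Lambda+\lambda J)(\hat\eta_\lambda-\eta_0)=O_P(R_\lambda)$. Thus (6) follows from (4).

*The distance.* Define the random seminorm $|\boldsymbol c|_*=\{(\Lambda_N+\tau J)(f_{\boldsymbol c}-\Psi f_{\boldsymbol c})\}^{1/2}$. For $v\ge\lambda$,

$$\sup_{v\le u\le2v}|\boldsymbol c_u|_*\le|\boldsymbol c_v|_*+\int_v^{2v}|u\boldsymbol c_u'|_*\,\frac{du}{u}.$$

Minkowski's inequality, (S6), (S3) and (S8) imply

$$E_X\sup_{v\le u\le2v}|\boldsymbol c_u|_*^2\le M_N'(\tau/v)^2(n/N+v^d).$$

Here $M_N'=CM_N\{1+D(\tau)/n\}$ does not depend on $v$, and it is $O_P(1)$ by Lemma 2.

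Take $v=2^\ell\lambda$ and put $\kappa_\ell=nv^{1/r}=2^{\ell/r}\kappa\ge1$. Then $\tau/v=\kappa_\ell^{-r}$ and $n/N+v^d\le\kappa_\ell R_v$. Also $R_u\ge R_v/2$ on $[v,2v]$. Since $r>1$, summing over $\ell\ge0$ gives

$$E_X\sup_{u\ge\lambda}\frac{|\boldsymbol c_u|_*^2}{R_u}\le CM_N'\kappa^{1-2r},\qquad E_X\sup_{u\ge\lambda}\frac{u\,|\boldsymbol c_u|_*^2}{\tau R_u}\le CM_N'\kappa^{1-r}.$$

When the range of $\Psi$ lies in $\mathcal H_S$, take $h=f_{\boldsymbol c_u}-\Psi f_{\boldsymbol c_u}$ in (S4). Since $u\ge\tau$, the right side of (S4) is at most $(u/\tau)|\boldsymbol c_u|_*^2$. The second bound, (S7) and Markov's inequality prove (4). If $\Psi$ is the orthogonal projection, the first bound and (S5) prove (5). ∎

**Proof of Theorem 1.** Take $\Psi=I-Q$. If $K=0$, then (S6) is trivial. Otherwise put $M=\max(1,\tau_m/\tau)$. Then $\tau_m(T+\tau_m)^{-1}\preceq M\tau(T+\tau)^{-1}$, so Lemma 4 gives (S6) with $M_N=2M^2$. For $a\ge1$, Lemma 2 gives

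$$P(M>a)\le P\{F(a\tau)>m\log2\}\le Ca^{-1/r}.$$

Hence $M_N=O_P(1)$, and Lemma 5 proves (4)–(6).

Under the additional hypothesis, Lemma 3 gives $\delta_N(\tau)\le1/2$ with probability tending to one. On this event, for $u\ge\lambda$,
$$\Lambda\le2\Lambda_N+\tau J\le2\Lambda_N+\kappa^{-r}(\Lambda+uJ).$$
The last assertion now follows from (4) and (5). ∎

### S4 | Proof of Theorem 3

The next construction corrects the sampling error one spectral scale at a time, in the spirit of the multilevel method of Krieg (2019). Lemma 1 lets us reuse the same knots at every scale, even though they are not identically distributed.

**Lemma 6.** Let $v_1,\dots,v_q$ be independent bounded random elements of $\mathcal H_J$. Put $\hat\Gamma=n^{-1}\sum_jv_j\otimes v_j$ and $\Gamma=E\hat\Gamma$. Suppose that

$$\langle v_j,f\rangle^2\le C_0t^{-1/r}\langle f,(\Gamma+t)f\rangle\quad\text{for all }j,\ f\in\mathcal H_J,\ t\ge\tau.\tag{S9}$$

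Then there is a random linear map $\Psi$ into $\operatorname{span}\{v_j\}$ such that, for all $f\in\mathcal H_J$,

$$E\|(\Gamma+\tau)^{1/2}(f-\Psi f)\|^2\le C_1\tau^2\langle f,(\Gamma+\tau)^{-1}f\rangle.$$

The constant $C_1$ depends only on $r$ and $C_0$, and is nondecreasing in $C_0$.

*Proof.* For $i\ge0$, let $t_i=2^{ri}\tau$ and $B_i=\Gamma+t_i$. Let $P_i$ be the spectral projection of $\Gamma$ on $[t_i,\infty)$. Define

$$\xi_0=f,\qquad \xi_{i+1}=(\Gamma-\hat\Gamma)\Gamma^{-1}P_i\xi_i,\qquad \Psi f=\sum_{i\ge0}\hat\Gamma\Gamma^{-1}P_i\xi_i,$$

where the inverse is taken on the range of $P_i$. The sum is finite because $P_i=0$ for large $i$. Since $\xi_i-\xi_{i+1}=\hat\Gamma\Gamma^{-1}P_i\xi_i+(I-P_i)\xi_i$, we have

$$f-\Psi f=\sum_i(I-P_i)\xi_i.$$

Put $\alpha_i=\|B_i^{-1/2}\xi_i\|_2$ and $X^{(i)}=B_i^{-1/2}(\hat\Gamma-\Gamma)B_i^{-1/2}$. Then

$$B_i^{-1/2}\xi_{i+1}=-X^{(i)}(B_i\Gamma^{-1}P_i)B_i^{-1/2}\xi_i,\qquad\|B_i\Gamma^{-1}P_i\|\le2.$$

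The vector $\xi_i$ has degree at most $i$. By (S9), Lemma 1 applies to $X^{(i)}$ with $\varepsilon_i=C_0t_i^{-1/r}/n=C_02^{-i}$. As $B_{i+1}\succeq B_i$,

$$\alpha_{i+1}\le2\big[2\{(i+1)\varepsilon_i\}^{1/2}+(i+1)\varepsilon_i\big]\alpha_i.$$

The multipliers depend only on $i$ and $C_0$ and tend to zero. Hence $\sum_i2^{ri}\alpha_i\le C\alpha_0$, with $C$ depending only on $r$ and $C_0$ and nondecreasing in $C_0$. On the range of $I-P_i$, both $B_0$ and $B_i$ are at most $2t_i$. Therefore

$$\|B_0^{1/2}(f-\Psi f)\|_2\le\sum_i2t_i\alpha_i\le2C\tau\alpha_0.\qquad∎$$

If $\Gamma\succeq cT$ with $0<c\le1$, then $\Gamma+\tau\succeq c(T+\tau)$, and Lemma 6 gives (S6) with $M_N=C_1/c^2$. Below, each $v_j$ is either zero or of the form $k_{\boldsymbol x}$. Boundedness of the kernel then gives (S9) for $t\ge1$, so only $\tau\le t\le1$ needs checking.

**Part (a).** Condition on the covariates, and let the $v_j$ be the selected basis functions. Each intersection in Step 1 has volume at most $4/n$, and $\lfloor n/2\rfloor\ge n/4$. Hence

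$$\langle f,\Gamma f\rangle\ge\tfrac14\Big\{\int_{[0,1]^p}f^2\,d\boldsymbol x+\Lambda_N(f)\Big\}.$$

The first term and Condition 4 give (S9). The second gives $\Gamma\succeq T/4$. Lemma 5 completes the proof.

**Part (b).** Condition on the covariates and the lattice, and let $E_X$ include this conditioning. Give the knot drawn from each nonempty cell an independent uniform mark in $[0,1]$. Carry out any deletion by removing the knots with the largest marks, which leaves the law of RBS unchanged.

Let $v_j$ be the basis function from cell $j$ if its mark is at most $1/2$, and zero otherwise. There are at most $1.1n$ nonempty cells. With probability tending to one, at most $n$ marks are at most $1/2$, and then all $v_j$ lie in $\mathcal H_S$.

If $N_j$ are the cell counts, then

$$\Gamma\succeq c_NT,\qquad c_N=\min\Big\{1,\frac{N}{2n\max_jN_j}\Big\},\qquad c_N^{-1}=O_P(1).$$

By Condition 4, Lemma 3(i) applies at $t=\tau$ with $H_N=Cn$. So $\delta_N(\tau)\le1/2$ with probability tending to one. On this event, for $f\in\mathcal H_J$ and $\tau\le t\le1$,

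$$\sup f^2\le2Ct^{-1/r}(\Lambda_N+tJ)(f)\le2Cc_N^{-1}t^{-1/r}\langle f,(\Gamma+t)f\rangle.$$

Thus (S9) holds with $C_0=O_P(1)$, and Lemma 5 applies.

**The last assertion.** Let $U$ be the operator on $\mathcal H_J$ of the form $\Lambda(f)+\int f^2d\boldsymbol x$. It has finite trace because the kernel is bounded. Condition 4 gives $\langle k_{\boldsymbol x},(U+t)^{-1}k_{\boldsymbol x}\rangle\le Ct^{-1/r}$ for $t\le1$. Integrating against $\mu$ plus Lebesgue measure gives $\operatorname{tr}U(U+t)^{-1}\le2Ct^{-1/r}$. So $U$, and hence $\Lambda$ on $\mathcal H_J$, has at most $4Ct^{-1/r}$ eigenvalues in $[t,\infty)$.

Subtracting the $\Lambda$-projection onto $\mathcal N_J$ maps $\mathcal H_J$ onto the $\Lambda$-orthogonal complement of $\mathcal N_J$. This map preserves $J$ and does not increase $\Lambda$. Diagonalize $\Lambda$ on that complement, keep the eigenfunctions with positive eigenvalues, and normalize them in $\Lambda$. Adjoining a $\Lambda$-orthonormal basis of $\mathcal N_J$ gives Condition 1. The eigenvalue count gives Condition 2. ∎

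### S5 | Proof of Theorem 4

Let $q=2n+W$. On $\operatorname{span}\{\phi_1,\dots,\phi_q\}$ we have $J\le\rho_q\Lambda$, and $\tau\rho_q=O(1)$. By Lemma 3, $\delta_N(\tau)\to0$ in probability. With probability tending to one, therefore, $\Lambda_N\ge\Lambda/2$ on this span and $\Omega$ has full column rank.

Let $f$ belong to the span, with vector of values $\boldsymbol f$. The minimum of (2) for the data $\boldsymbol f$ is $N^{-1}\boldsymbol f^T(I-A_\lambda)\boldsymbol f$. Comparing with the functions $sf$ gives

$$N^{-1}\boldsymbol f^T(I-A_\lambda)\boldsymbol f\le\min_s\{(1-s)^2+2\lambda\rho_qs^2\}\Lambda_N(f)=\frac{2\lambda\rho_q}{1+2\lambda\rho_q}\Lambda_N(f).$$

These vectors form a space of dimension $q$. So the $q$th largest eigenvalue of $A_\lambda$ is at least $a=(1+2\lambda\rho_q)^{-1}\ge c\kappa^{-r}$.

We have $(\Lambda_N+\lambda J)(\hat\eta_\lambda)=Y^TA_\lambda Y/N$ and $\Lambda_N(\hat\eta_\lambda)=Y^TA_\lambda^2Y/N$. In these two forms, the squared distances from $\hat\eta_\lambda$ to $\mathcal U$ equal $Y^TB_jY/N$ for $j=1,2$. Here $B_j\succeq0$ is $A_\lambda^j$ minus a positive semidefinite matrix of rank at most $n+W$. By Weyl's inequality, $B_j$ has $n$ eigenvalues of size at least $a^j$.

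Given the covariates and $\mathcal U$, it follows that $Y^TB_jY$ is at least $a^j\sigma^2$ times a noncentral $\chi_n^2$ variable. Such a variable is stochastically larger than a central one. Since $n\to\infty$, it exceeds $n/2$ with probability tending to one. The squared distances are then at least

$$c\,\kappa^{-jr}n/N=c\,\kappa^{1-jr}\lambda^{-1/r}/N.$$

Finally, $\Lambda+\lambda J\ge(\Lambda_N+\lambda J)/2$ when $\delta_N(\tau)\le1$. ∎

### S6 | Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Small regions missed by uniform sampling are a known obstacle for the Nyström method (Yang, Pilanci, & Wainwright 2017). We place such regions inside an eigensystem with bounded fourth moments.

Let $h(s)=\sqrt3\,(1-|2s-1|)_+$. For a shift $\theta\in[0,1]$ and $j\ge1$, define

$$\psi_j(\boldsymbol x)=2^jh\big(4^j\{x_1-\theta\}\big)\sqrt2\cos(2\pi jx_2),$$

where braces denote the fractional part. These functions are Lipschitz, with $\psi_j^2\le6\cdot4^j$ and $\int\psi_j^4\le6\cdot4^j$. The function $\psi_j$ vanishes unless $\{x_1-\theta\}<4^{-j}$. The constant $1$, the $\psi_j$, and the functions $\sqrt2\sin(2\pi3^kx_2)$ for $k\ge1$ form an orthonormal system.

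Form disjoint blocks, with block $j$ consisting of $\psi_j$ and $2^j-1$ of the sines. Apply a normalized Hadamard matrix of order $2^j$ to block $j$. Take the resulting functions as eigenfunctions with eigenvalue $2^{jr}$, and let $\mathcal N_J$ be the constants. Then $\rho_\gamma\asymp\gamma^r$. Because $r>2$, the kernel is bounded:

$$G_J(\boldsymbol x,\boldsymbol x)\le\sum_j2^{-jr}(6\cdot4^j+2\cdot2^j)<\infty.$$

Each eigenfunction in block $j$ is $\pm2^{-j/2}\psi_j$ plus a lacunary sine sum of $L^2$ norm at most one. The first term has fourth moment at most six. For sums with frequencies $3^k$, the $L^4$ norm is at most an absolute constant times the $L^2$ norm (Zygmund 1959, Chapter V, Section 8). Hence $\sup_\gamma\int\phi_\gamma^4<\infty$, which gives the variance bound.

Put $d_N=N^{1/(dr+1)}$. Choose $N_1<N_2<\cdots$ such that $n_{N_k}\le k^{-6}d_{N_k}^2$ and the integers $j_k=\lfloor\log_2(d_{N_k}/k^2)\rfloor$ are positive and strictly increasing. Define

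$$\eta_0=\sum_kk^{-1}2^{-j_kdr/2}\psi_{j_k}.$$

Then (3) holds with $B_0=\sum_kk^{-2}$.

Let $\pi_k(\theta)$ be the probability, at sample size $N_k$, that $\psi_{j_k}$ is nonzero at some knot. The law of the knots does not depend on $\theta$. Therefore

$$\int_0^1\pi_k(\theta)\,d\theta\le n_{N_k}4^{-j_k}\le4k^{-2}.$$

These bounds are summable, so we can fix $\theta$ with $\pi_k(\theta)\to0$.

Since $\Lambda(k_{\boldsymbol x},\psi_j)=2^{-jr}\psi_j(\boldsymbol x)$, the space $\mathcal H_S$ is $\Lambda$-orthogonal to $\psi_{j_k}$ with probability $1-\pi_k(\theta)$. On this event, every $g\in\mathcal H_S$ satisfies

$$\Lambda(g-\eta_0)\ge k^{-2}2^{-j_kdr}\ge k^{2dr-2}N_k^{-dr/(dr+1)}.\qquad∎$$

**Proof of Proposition 2.** Suppose that the system is infinite. The products have a common Lipschitz constant and have mean zero or one. They are therefore uniformly bounded, and by the Arzelà–Ascoli theorem they form a relatively compact set in the uniform norm.

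For fixed $\gamma'$, the products $\phi_{\gamma'}\phi_\gamma$ tend weakly to zero in $L^2(\mu)$ as $\gamma\to\infty$. By compactness they tend to zero in norm. Along a subsequence, $\phi_\gamma^2$ converges uniformly to some $w$ with $\int w\,d\mu=1$. It follows that $\int\phi_{\gamma'}^2w\,d\mu=0$ for every $\gamma'$. Letting $\gamma'$ run along the same subsequence gives $\int w^2d\mu=0$, a contradiction. ∎
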